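\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\filter}{\textsc{FilterRecords}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Ber}{Ber}

\title{When Does Provenance Make Fair Learning Robust?\\A Characterization for Arbitrary Unreliable Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

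\begin{abstract}
Fair classifiers cannot be learned to arbitrary precision if an adversary may rewrite any small fraction of the training records. They can be if the records come from disjoint sources, most of which are left untouched. Real provenance is rarely of either kind: a record passes through a site, an annotator and a vendor, and every source may contain corrupted records. We study the general problem, in which the adversary may rewrite any member of an arbitrary known family of sets of records. We show that one combinatorial quantity, the \emph{exposure} $\kappa$ of the pairwise unions of these sets, decides whether robust fair learning is possible. For VC dimension $d$ and protected groups of mass at least $\tau$, the minimax error lies between $c\min\{1,\kappa\}$ and $C\sqrt{d\kappa/\tau}$, with absolute constants. We also identify the rate. For every family and all $d$ and $\tau$, it is given by a Rademacher width, up to subpolynomial factors in the error and in the adversary's budget. The upper bounds are attained by a filter that can precede any fairness-aware learner. The lower bounds hold even if only protected attributes are altered.
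\end{abstract}

\section{Introduction}
Classifiers that make decisions about people are commonly trained under fairness constraints. Such constraints are evaluated on training data, so they are only as reliable as that data. An adversary who may rewrite any $\alpha$-fraction of the records can force an error of order $\alpha$, in accuracy \citep{KL93} and in fairness \citep{KL22}, however many records there are.

Knowing where the records came from can remove this obstacle. \citet{FLEA} consider disjoint sources, a majority of which are clean. Their filter, FLEA, returns data on which accuracy and fairness are estimated with vanishing error. They point out that this cannot be achieved once the sources have been merged. It is therefore the provenance of the data that provides robustness, which raises the question of \emph{which provenance suffices}.

Counting corrupted records or sources does not answer it. Suppose that each patient record is collected by a hospital and coded by an annotator. One dishonest annotator contaminates every hospital, and one dishonest hospital contaminates every annotator. No source is clean, yet learning remains possible. With more stages it remains possible when $99\%$ of the records are corrupted. In contrast, an adversary who may alter one record in each block of a thousand cannot be overcome.

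In this work we answer the question for every model that restricts the positions of the corrupted records. Such a model is a family $\B$ of index sets, one of which the adversary may rewrite. We make no assumption on $\B$ and prove two main results.

First, \emph{robust fair learning is possible if and only if an explicit parameter, the exposure, tends to zero}. Informally, one must be able to guess a large set of records that avoids any two given members of $\B$, with a success probability that is subexponentially small in the size of the guess. If one can, a filter removes the effect of the corruption. If one cannot, every learner fails, even in choosing between two classifiers.

Second, \emph{the optimal error is governed by a Rademacher width}. For each candidate corrupted set, choose a weighted average of the remaining records, so that the resulting family of averages is as hard as possible to overfit. We show that no learner improves on this strategy by more than subpolynomial factors in the error and in the number of corrupted sets it tolerates.

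\section{Preliminaries and related work}

\subsection{Fair classification}
A record $(x,y,a)$ consists of an input, a binary label and a binary protected attribute. For a distribution $Q$ on records and a possibly randomized classifier $f$, the risk and the demographic parity violation are
\[
\RR_Q(f)=Q\big(f(x)\ne y\big),\qquad \Gamma_Q(f)=\E_Q[f(x)\mid a=0]-\E_Q[f(x)\mid a=1].
\]
A conditional mean on a null event is set to $0$. Given a hypothesis class $\HH$, we compare distributions by the pseudometric
\[
D(Q,Q')=\sup_{h\in\HH}|\RR_Q(h)-\RR_{Q'}(h)|+\sup_{h\in\HH}|\Gamma_Q(h)-\Gamma_{Q'}(h)|\le 3 .
\]
This is the sum of the discrepancy and the disparity used by \citet{FLEA}. If $D(Q,p)$ is small, any trade-off between accuracy and fairness that a learner achieves on $Q$ carries over to $p$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

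\subsection{Robust multisource learning}
\noindent\textbf{Learning from disjoint sources}\quad
\citet{QV18} showed that if an $\alpha$-fraction of batches of size $n$ is corrupted, discrete distributions can be estimated with error of order $\alpha/\sqrt n$ and no better. \citet{JO20} extended this to VC classes, up to a logarithm. \citet{KFAL20} proved that classes with uniform convergence remain learnable, and distinguished the fixed-set and flexible-set adversaries that we use below. \citet{FLEA} added fairness. In all of these works the sources partition the data and most of them are entirely clean.

\medskip\noindent\textbf{Adversary structures}\quad
Replacing a threshold by an arbitrary family of corruptible sets is standard in secure computation, where feasibility depends on whether two or three such sets cover all parties \citep{HM00}. The analogous condition is necessary for learning but far from sufficient, as the family of all $\alpha$-fractions shows. We know of no earlier characterization for learning, even without fairness. The consistency check in our filter follows the resilience principle of \citet{SCV18}.

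\medskip\noindent\textbf{Spread measures and convexity}\quad
The exposure is a version of the fractional expectation threshold, whose dual objects are spread measures \citep{T10,FKNP21}. We need it at densities close to one, where the logarithmic loss in the Kahn--Kalai theorem is too large. \citet{Li26} recently solved the fractional form of Talagrand's discrete convexity problem with a Fourier kernel argument; see also \citet{FW26}. The kernel computation in our Lemma~\ref{lem:mimic} is adapted from Li's. We combine it with a randomized variant of set compression to obtain an exact attack. The width is dual to a martingale coupling, similar to those in the solution of the Gaussian convexity problem by \citet{HST26}. Their theorem produces three coupled samples, whereas an attack needs two, and we use a different construction. It is a Poisson form of stochastic localization \citep{E13}, related to the Bayesian proof of the spread lemma \citep{MNSZ22}.

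\section{Fair learning with arbitrary provenance}
Index the records by $[M]=\{1,\dots,M\}$. An \emph{adversary structure} is a nonempty family $\B$ of subsets of $[M]$ that is closed under taking subsets. We write $\B^J$ for the family of unions of $J$ members. For example, if $\B$ allows any $b$ out of a collection of overlapping sources to be corrupted, then $\B^J$ allows $Jb$ of them.

\begin{definition}[Exposure]
For $d\ge1$, the \emph{exposure} $\kappa_d(\B)$ is the smallest $\eta\ge0$ for which there is a random set $W\subseteq[M]$ with
\begin{equation}\label{eq:kappa}
\E\big[e^{\eta|W|}\,\one\{W\cap B=\emptyset\}\big]\ge e^d\qquad\text{for all }B\in\B .
\end{equation}
If $[M]\in\B$, we set $\kappa_d(\B)=\infty$.
\end{definition}

The exposure is the price per record of guessing clean records. Jensen's inequality gives $\kappa_d\le d\kappa_1$. By the minimax theorem, for every $\eta<\kappa_d(\B)$ there is a random $B\in\B$ with
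\begin{equation}\label{eq:spread}
\PP(W\cap B=\emptyset)\le e^{d-\eta|W|}\qquad\text{for all }W\subseteq[M].
\end{equation}
Conversely, a random $B\in\B$ with $\PP(W\cap B=\emptyset)\le e^{-\eta|W|}$ for all $W$ shows that $\kappa_1(\B)\ge\eta$.

A \emph{weight system} for $\B$ assigns to each $B\in\B$ a probability vector $u_B\in\mathbb R^M$ that vanishes on $B$. For $\tau\in(0,\frac12]$, let $\xi_1,\dots,\xi_M$ be independent, equal to $1$ and to $-1$ with probability $\tau/2$ each, and equal to $0$ otherwise.

\begin{definition}[Width]
The \emph{width} of $\B$ is
\begin{equation}\label{eq:omega}
\omega_{d,\tau}(\B)=\min_{u}\ \E\max_{B\in\B}\Big[\frac{\langle u_B,\xi\rangle}{\tau}+\sqrt{\frac d\tau}\,\|u_B\|_2\Big],
\end{equation}
where the minimum is over weight systems. If $[M]\in\B$, we set $\omega_{d,\tau}(\B)=\infty$.
\end{definition}

The first term measures how well the choice of $B$ can fit noise on a group of mass $\tau$. The second is the sampling error of a single weighted average.

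\subsection{\filter: filtering without clean sources}
For a dataset $S$ and a probability vector $u$, let $S^u$ be the distribution that gives mass $u_i$ to record $i$. Algorithm~\ref{alg} treats each $B\in\B$ as an explanation of the corruption. If the explanation is correct, discarding a second set $B'$ changes little. The algorithm selects the explanation for which the largest such change is smallest. Its output can be passed to any fairness-aware learner that accepts sample weights.

\begin{algorithm}[h]
\caption{\filter}\label{alg}
\begin{algorithmic}[1]
\REQUIRE dataset $S$, structure $\B$, weight system $u$ for $\B^2$
\FOR{$B\in\B$}
\STATE $q_B\leftarrow\max_{B'\in\B}D\big(S^{u_B},S^{u_{B\cup B'}}\big)$
\ENDFOR
\STATE $\hat B\leftarrow\arg\min_B q_B$
\ENSURE weighted dataset $\hat Q=S^{u_{\hat B}}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

\subsubsection{Assumptions and formal adversarial model}
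The clean dataset $\tilde S$ consists of $M$ i.i.d.\ records from a distribution $p$ under which both protected groups have mass at least $\tau$. The adversary knows $p$ and the learning algorithm, but not the algorithm's coins. It sees $\tilde S$, chooses $B\in\B$, and replaces the records in $B$ arbitrarily. It is a \emph{fixed-set} adversary if it chooses $B$ independently of $\tilde S$. The learner knows $\B$ and $\tau$ and receives the resulting indexed dataset $S$.

Suppose that $\HH$ contains a classifier with $\Gamma_p=0$, for instance a constant one. We call $f$ \emph{$\varepsilon$-optimal} if
\[
|\Gamma_p(f)|\le\varepsilon\qquad\text{and}\qquad \RR_p(f)\le\inf\{\RR_p(h):h\in\HH,\ \Gamma_p(h)=0\}+\varepsilon .
\]
The minimax error $\err_{d,\tau}(\B)$ is the infimum of all $\varepsilon$ with the following property. For every class of VC dimension at most $d$, some learner returns an $\varepsilon$-optimal classifier with probability at least $0.9$, for all such $p$ and against all adversaries. The output may be randomized and need not lie in $\HH$. Restricting to fixed-set adversaries defines $\err^{\rm fix}_{d,\tau}(\B)\le\err_{d,\tau}(\B)$. We make the usual measurability assumptions on $\HH$.

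\subsubsection{Theoretical guarantees}

\begin{theorem}[Guarantee for the filter]\label{thm:upper}
Let $\B$ be any structure and let $\HH$ have VC dimension at most $d$. For a weight system that depends only on $\B$, $d$ and $\tau$, the output of \filter{} satisfies, against every adversary,
\[
\E\,D(\hat Q,p)\le C\min\Big\{\sqrt{\kappa_d(\B^2)/\tau},\ \ \sqrt{\log(eM)}\;\omega_{d,\tau}(\B^2)\Big\}.
\]
The same bound holds for $\err_{d,\tau}(\B)$.
\end{theorem}

Our main results are converses to the two parts of this bound.

\begin{theorem}[Exposure is an obstruction]\label{thm:kappa}
For every structure $\B$, every $d\ge1$ and every $\tau\in(0,\frac12]$,
\[
\err_{d,\tau}(\B)\ge\frac{\min\{1,\kappa_1(\B^2)\}}{1600},\qquad\qquad
\err^{\rm fix}_{d,\tau}(\B)\ge\frac{\min\{1,\kappa_d(\B)\}}{1600}.
\]
Both bounds hold for adversaries that alter only protected attributes.
\end{theorem}

\begin{corollary}[Characterization]\label{cor}
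For every sequence of structures $\B_m$, on any numbers of records, the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa_1(\B_m^2)\to0$.
\item[(ii)] For all $d$ and $\tau$, \filter{} achieves $\E\,D(\hat Q,p)\to0$, uniformly over $\HH$, $p$ and the adversary.
\item[(iii)] $\err_{d,\tau}(\B_m)\to0$ for all $d$ and $\tau$.
\item[(iv)] $\err_{1,1/2}(\B_m)\to0$.
\item[(v)] With no fairness requirement, the class of the two constant classifiers can be learned with excess risk tending to zero, uniformly over $p$ and the adversary.
\end{enumerate}
\end{corollary}

\paragraph{Discussion}
With $\kappa=\kappa_1(\B^2)$, the minimax error lies between $\min\{1,\kappa\}/1600$ and $C\sqrt{d\kappa/\tau}$. Neither bound involves the number of records. Condition~\eqref{eq:kappa} is a weighted union bound over possible clean sets, so the corollary says that whenever any defence works, a union bound explains it. It also shows that fairness requires no more provenance than accuracy does. For fixed-set adversaries, the necessary and the sufficient condition differ by a factor of two in the budget.

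Both exponents of $\kappa$ occur (Section~\ref{sec:ex}), so the exposure does not determine the rate. The width does, in the following sense.

\begin{theorem}[The width gives the rate]\label{thm:omega}
There are absolute constants $C,M_0$ with the following property. Let $M\ge M_0$, $d\ge1$, $1/M\le\tau\le\frac14$, and let $1\le k\le\sqrt{\log M}$ be an integer. Then for some $J\le(C\log M)^{k+1}$ and every structure $\B$ on $[M]$,
\[
\err_{d,\tau}(\B^J)\ge\frac{\min\{1,\omega_{d,\tau}(\B)\}}{J^2\,M^{1/k}} .
\]
The bound holds for adversaries that alter only protected attributes.
\end{theorem}

\paragraph{Discussion}
Take any collection of sources, of any sizes and with any overlaps, and let $\B_{[b]}$ allow $b$ of them to be corrupted. Choosing $k$ of order $\sqrt{\log M/\log\log M}$ gives $J=M^{o(1)}$ and
\[
M^{-o(1)}\min\big\{1,\omega_{d,\tau}(\B_{[\lfloor b/J\rfloor]})\big\}\ \le\ \err_{d,\tau}(\B_{[b]})\ \le\ C\sqrt{\log M}\;\omega_{d,\tau}(\B_{[2b]}).
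\]
The losses are uniform over the collection, the budget, the VC dimension and the size of the minority. For constant $k$, the loss in the budget is polylogarithmic.

\medskip\noindent\textbf{Proof sketch}\quad
Theorem~\ref{thm:upper} follows from a triangle inequality and concentration of the weighted clean datasets.

For Theorem~\ref{thm:kappa}, the usual attack flips a random subset of the records. It is unavailable, since $\B$ need not contain typical random sets. We show that a random $B$ as in~\eqref{eq:spread} is nevertheless enough. Apart from a few records, the adversary can turn i.i.d.\ bits of one bias into \emph{exactly} i.i.d.\ bits of another.

For Theorem~\ref{thm:omega}, duality gives a random vector of biases that the adversary can impose and whose mean is constant across records. Imposing it directly would reveal where it is concentrated. We show that with $O(\log M)$ times as many sets, the adversary can instead impose a smoothed vector, namely a fraction of the posterior mean of an observer who sees the biased data. Each round of smoothing sharply reduces the information in the vector. After $k$ rounds it is nearly flat. Complete proofs are in the appendix.

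\subsection{Computational complexity of \filter}
The filter evaluates $D$ at most $|\B|^2$ times, and its weights come from convex programs of size exponential in $M$. The upper bounds are therefore statistical. The lower bounds apply to learners of unlimited computational power.

\section{Examples}\label{sec:ex}
The parameters can often be bounded by counting.

\begin{proposition}\label{prop}
Suppose that every member of $\B^2$ lies in one of at most $e^{\ell}$ sets, each of size at most $\phi M$, where $\ell\ge1$ and $\phi<1$. Then
\[
\kappa_d(\B^2)\le\frac{d+\ell}{(1-\phi)M},\qquad
\omega_{d,\tau}(\B^2)\le\frac{C}{1-\phi}\Big(\sqrt{\frac{d+\phi\ell}{\tau M}}+\frac{\ell}{\tau M}\Big).
\]
\end{proposition}
\begin{proof}
For the first bound, let $W$ be the complement of one of the sets, chosen uniformly. For the second, let $u_B$ be uniform outside a set $\bar B\supseteq B$ from the list. Write $\sum_{i\notin\bar B}\xi_i=\sum_i\xi_i-\sum_{i\in\bar B}\xi_i$. The first sum has mean absolute value at most $\sqrt{\tau M}$. By Bernstein's inequality, $\E\max_{\bar B}|\sum_{i\in\bar B}\xi_i|\le C(\sqrt{\tau\phi M\ell}+\ell)$.
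\end{proof}

\noindent\textbf{No provenance}\quad
Let $\B$ consist of all sets of size at most $\alpha M$. A uniformly random set of that size gives $\kappa_1\ge\alpha$, and we recover the known impossibility. For fixed $d,\tau$ and large $M$, pooling has error $O(\alpha)$. Hence the linear dependence in Theorem~\ref{thm:kappa} cannot be improved.

\medskip\noindent\textbf{Disjoint sources}\quad
Take $N$ sources of size $n$, of which a fixed fraction $\alpha\in(0,\frac12)$ is corrupted. Proposition~\ref{prop} with $\ell=N$ gives $\kappa_1(\B^2)=O(1/n)$ and error
\[
O\big(\sqrt{1/(\tau n)}+\sqrt{d/(\tau Nn)}\big).
\]
The bound for FLEA is of order at least $\sqrt{d/n}$, however many sources there are. For constant $\tau$, this improvement also follows, up to logarithms, from \citet{JO20}. The two-point argument of \citet{QV18} gives error $\Omega(1/\sqrt n)$, so the square root in Theorem~\ref{thm:upper} cannot be improved.

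\medskip\noindent\textbf{Crossed sources}\quad
Let each record pass through $r\ge2$ stages, with $N$ parties per stage and one record for each combination of parties. The adversary controls $\alpha N$ parties in every stage, where $0<\alpha<\frac12$. Every party then handles corrupted records. Proposition~\ref{prop} applies with $\ell=rN$ and $1-\phi=(1-2\alpha)^r$, so the error is at most
\[
C\sqrt{\frac{d+rN}{\tau(1-2\alpha)^rN^r}}\ \longrightarrow\ 0\qquad(N\to\infty).
\]
For $r=10$ and $\alpha=0.4$, more than $99\%$ of the records are corrupted.

\medskip\noindent\textbf{Per-source quotas}\quad
Split the records into blocks of size $n$ and allow one corruption per block. Independent uniform choices give $\PP(W\cap B=\emptyset)\le e^{-|W|/n}$. The error is therefore at least $1/(1600n)$ for any number of blocks, even against fixed-set adversaries.

\section{Conclusion}
We characterized the adversary structures under which fair and accurate classifiers can be learned, and determined the optimal error up to subpolynomial factors in the error and the budget. The impossibility of learning from one corrupted source and the possibility of learning from several are two instances of the same criterion.

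Several questions remain. We do not know whether Theorem~\ref{thm:omega} holds without enlarging the adversary, nor the exact criterion for fixed-set adversaries. We assumed identically distributed clean records and a structure that does not depend on their contents. Efficient filters for specific structures are a further natural goal.

\clearpage
\appendix
\centerline{\LARGE\textbf{Appendix}}

\paragraph{Table of Contents}
\begin{itemize}
\item \textbf{A: Proof of Theorem~\ref{thm:upper}}
\item \textbf{B: From couplings to lower bounds}
\item \textbf{C: Proof of Theorem~\ref{thm:kappa} and Corollary~\ref{cor}}
\item \textbf{D: Proof of Theorem~\ref{thm:omega}}
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Concentration tools and notation}
We use three classes $\mathcal G$ of binary functions of a record, each with an envelope $G$. The first is $\{\one\{h(x)\ne y\}:h\in\HH\}$, with $G=1$. The others are $\{Gh:h\in\HH\}\cup\{G\}$, with $G=\one\{a=z\}$ for $z=0,1$. In each case $\pi_{\mathcal G}=\E_pG\ge\tau$. Define the convex functional
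\[
\dev(Q)=\sum_{\mathcal G}\frac1{\pi_{\mathcal G}}\sup_{g\in\mathcal G}|\E_Qg-\E_pg| .
\]
Let $m,m^*\in[0,1]$ be the means of $h$ given $a=z$ under $Q$ and $p$. Then
\[
\pi_{\mathcal G}(m-m^*)=m(\E_pG-\E_QG)+(\E_QGh-\E_pGh),
\]
and therefore $D(Q,p)\le2\dev(Q)$.

We use the following standard facts \citep{BLM13}. The $\sigma_i$ are independent uniform signs.
\begin{enumerate}
\item[(F1)] If $Q$ is the empirical distribution of $s$ i.i.d.\ records, then with probability at least $1-e^{-t}$,
\[
\dev(Q)\le C\Big(\sqrt{\tfrac{d+t}{\tau s}}+\tfrac{d+t}{\tau s}\Big).
\]
This is the VC bound $C\sqrt{(d+t)/s'}$ for samples of size $s'$, applied to the whole sample and within each group, together with Bernstein's inequality for the group sizes.
\item[(F2)] Applying $\lambda$-Lipschitz maps to the coordinates of the vectors $v$ multiplies $\E\max_v\langle v,\sigma\rangle$ by at most $\lambda$.
\item[(F3)] A convex function $\Phi$ that is $\lambda$-Lipschitz in the Euclidean norm satisfies $\PP(\Phi(\sigma)\ge\E\Phi(\sigma)+t)\le e^{-t^2/(8\lambda^2)}$.
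\end{enumerate}

\subsection{Proof}
\paragraph{Step 1: reduction to clean data.}
Let $\Delta=\max_{B\in\B^2}D(\tilde S^{u_B},p)$, and let $A\in\B$ be the corrupted set. For every $B\in\B$, the weights $u_{A\cup B}$ use only clean records. Hence $q_{\hat B}\le q_A\le2\Delta$, and
\[
D(\hat Q,p)\le q_{\hat B}+D(\tilde S^{u_{\hat B\cup A}},p)\le3\Delta\le6\max_{B\in\B^2}\dev(\tilde S^{u_B}).
\]
It suffices to bound the expectation of this maximum for two choices of weights, and to use the better one.

\paragraph{Step 2: the exposure bound.}
Let $\eta=\kappa_d(\B^2)$ and $\varepsilon=\sqrt{\eta/\tau}$. We may assume $\varepsilon\le1$. Take $W$ as in~\eqref{eq:kappa} and put $w(W)=e^{\eta|W|}\one\{\eta|W|\ge d/2\}$. For each $B\in\B^2$,
\[
Z_B:=\E_W[w(W)\one\{W\cap B=\emptyset\}]\ge e^d-e^{d/2}\ge1 .
\]
Define $u_B=Z_B^{-1}\E_W[w(W)\one\{W\cap B=\emptyset\}\one_W/|W|]$.

Let $\dev_W$ be the value of $\dev$ at the clean empirical distribution on $W$. Suppose $\eta|W|\ge d/2$ and apply (F1) with $t=\eta|W|+t'$. Since $(d+t)/(\tau|W|)\le(3+2t')\varepsilon^2$, there is an absolute $C_1$ with
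\[
\PP\big(\dev_W>C_1\varepsilon(1+t')\big)\le e^{-\eta|W|-t'}\qquad(t'\ge0).
\]
Thus $\E(\dev_W-C_1\varepsilon)_+\le C_1\varepsilon e^{-\eta|W|}$. By convexity and $Z_B\ge1$,
\[
\max_B\dev(\tilde S^{u_B})\le C_1\varepsilon+\E_W\big[w(W)(\dev_W-C_1\varepsilon)_+\big].
\]
The right side has expectation at most $2C_1\varepsilon$.

\paragraph{Step 3: the width bound.}
Let $d'=d\log(eM)$. By Sauer's lemma, $\HH$ has at most $e^{d'}$ patterns on the sample. Since $\xi$ is centered, optimal weights in~\eqref{eq:omega} satisfy $\sqrt{d/\tau}\,\|u_B\|_2\le\omega_{d,\tau}$ for all $B$. It follows that
\[
\omega:=\omega_{d',\tau}(\B^2)\le\sqrt{\log(eM)}\,\omega_{d,\tau}(\B^2).
\]
We may assume $\omega\le1$. Let $u^*$ attain $\omega$ and put $t=\omega^2\tau/d'$. Then $\|u^*_B\|_2^2\le t$ and $\E\max_B\langle u_B^*,\xi\rangle\le\tau\omega$. Let $v_{B,i}=\min\{u^*_{B,i},t\}$. The inequality $(s-t)_+\le s^2/(4t)$ gives $\|v_B\|_1\ge\frac34$. We use the weights $u_B=v_B/\|v_B\|_1$.

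Fix one of the three classes, add the zero function to it, and write $\pi=\pi_{\mathcal G}$. Let $g_i$ be the value of $g$ on clean record $i$, and put $\Phi_g(\sigma)=\max_B\sum_iv_{B,i}\sigma_ig_i$. Keeping each $\sigma_iG_i$ independently with probability $\tau/\pi$ produces a copy of $\xi$. Jensen's inequality and (F2) therefore give
\[
\E\Phi_G\le\frac\pi\tau\,\E\max_B\langle v_B,\xi\rangle\le\pi\omega .
\]
Given the data, every $\Phi_g$ is convex, has mean at most that of $\Phi_G$, and is $\lambda$-Lipschitz with $\lambda^2=\max_B\sum_iv_{B,i}^2G_i$. Squaring is $2t$-Lipschitz on $[0,t]$, so symmetrization and (F2) give
\[
\E\lambda^2\le\pi t+4t\,\E\Phi_G\le5\pi t .
\]
By (F3) and a union bound over patterns, $\E\sup_g\Phi_g\le\pi\omega+C\sqrt{d'\pi t}\le C\pi\omega$. Symmetrizing each sign of the deviation separately yields
\[
\E\max_B\sup_{g}\Big|\sum_iv_{B,i}(g_i-\E_pg)\Big|\le4\,\E\sup_g\Phi_g\le C\pi\omega .
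\]
Hence $\E\max_B\dev(\tilde S^{u_B})\le C\omega$.

\paragraph{Step 4: learning.}
Let $\varepsilon$ be ten times the bound on $\E D(\hat Q,p)$, so that $D(\hat Q,p)\le\varepsilon$ with probability at least $0.9$. Minimize $\RR_{\hat Q}$ over $\HH$ subject to $|\Gamma_{\hat Q}|\le\varepsilon$. On this event every $h$ with $\Gamma_p(h)=0$ is feasible, and the minimizer is $2\varepsilon$-optimal. \qed

\section{From couplings to lower bounds}
Fix $0<\alpha_0<\alpha_1<1$ and let $P_j=\Ber(\alpha_j)^{\otimes M}$. Inequalities between vectors are coordinatewise. In $\KL$, a random vector stands for its law.

\subsection{Reduction to monotone sets}
Call $E,F\subseteq\{0,1\}^M$ \emph{$B$-separated} if no $v\in E$ and $w\in F$ agree outside $B$.

\begin{lemma}\label{lem:mono}
There is a random pair of maps $E\mapsto E^\uparrow$ and $F\mapsto F^\downarrow$ with
\[
\E P_1(E^\uparrow)\ge P_1(E),\qquad \E P_0(F^\downarrow)\ge P_0(F),
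\]
and with the following property. Whenever $E,F$ are $B$-separated, no $v\in E^\uparrow$ and $w\in F^\downarrow$ satisfy $v\le w$ outside $B$.
\end{lemma}
\begin{proof}
Process the coordinates in turn. At coordinate $i$, describe each set by its two sections, $(E^0,E^1)$ and $(F^0,F^1)$. Using a fresh coin, replace them by
\begin{align*}
&(E^0,\ E^0\cup E^1)\quad\text{and}\quad(F^0,\ F^0\cap F^1)&&\text{with probability }1-\alpha_1,\\
&(E^0\cap E^1,\ E^1)\quad\text{and}\quad(F^0\cup F^1,\ F^1)&&\text{with probability }\alpha_1 .
\end{align*}
Consider an edge of the cube in direction $i$. The set $E$ changes on it only if it contains just the lower endpoint. Its conditional $P_1$-measure is then $1-\alpha_1$ before the step, and $1-\alpha_1$ in expectation afterwards. The set $F$ changes only if it contains just the upper endpoint. Its conditional $P_0$-measure goes from $\alpha_0$ to an expected $\alpha_1$.

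Separation is preserved. If $i\in B$, it concerns only $E^0\cup E^1$ and $F^0\cup F^1$, which do not grow. If $i\notin B$, it says that $E^0,F^0$ are separated and that $E^1,F^1$ are separated, and both replacements retain this.

The step makes $E$ increasing and $F$ decreasing in coordinate $i$. Unions and intersections preserve these properties in earlier coordinates. Finally, suppose that $v\in E^\uparrow$, $w\in F^\downarrow$ and $v\le w$ outside $B$. Raising $v$ to $w$ outside $B$ stays in $E^\uparrow$, which contradicts separation.
\end{proof}

\subsection{The hard instance}\label{sec:instance}
The input space is $\{\top,\bot\}\cup([d]\times\{\pm1\})$. The points $\top$ and $\bot$ have mass $\frac14$ each, with labels $1$ and $0$ respectively. Every other point has mass $\frac1{4d}$ and a uniformly random label. The class $\HH$ consists of the $2^d$ classifiers with $h(\top)=1$, $h(\bot)=0$ and $h(j,1)\ne h(j,-1)$ for all $j$. Its VC dimension is $d$.

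For $s\in\{\pm1\}^d$, call $\top$ and the points $(j,s_j)$ \emph{high}. Under $p_s$, the attribute is independent of the label given the input. It equals $0$ with probability $\alpha_1$ at high points and $\alpha_0$ elsewhere. Put
\[
\pi=p_s(a=0)=\frac{\alpha_0+\alpha_1}2,\qquad
\gamma=p_s(\text{high}\mid a=0)-p_s(\text{high}\mid a=1)=\frac{\alpha_1-\alpha_0}{4\pi(1-\pi)}\le1 .
\]
Identify a randomized classifier with its acceptance probabilities, and define
\[
A(f)=f(\top)-f(\bot),\qquad A_s(f)=\frac1d\sum_js_j\big(f(j,1)-f(j,-1)\big).
\]
Then $\RR_{p_s}(f)=\frac14+\frac14(1-A(f))$ and $\Gamma_{p_s}(f)=\frac\gamma2(A(f)+A_s(f))$. Some $h\in\HH$ has $A(h)=1$ and $A_s(h)=-1$, so it is Bayes optimal and exactly fair.

Say that $f$ \emph{succeeds} if it is $\gamma/8$-optimal. Success forces $A(f)\ge\frac12$ and $A(f)+A_s(f)\le\frac14$, and hence
\begin{equation}\label{eq:success}
A_s(f)\le-\tfrac14 .
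\end{equation}

\begin{lemma}\label{lem:reduce}
Assume $\tau\le\pi\le1-\tau$. Suppose there are random $X,Y\in\{0,1\}^M$ and $B\in\B$ with
\[
Y\sim P_1,\qquad \KL(X\|P_0)\le d/500,\qquad \PP(Y\le X\text{ outside }B)\ge0.9 .
\]
Then $\err_{d,\tau}(\B)\ge\gamma/8$. If, in addition, $B$ is independent of $Y$ and $X=Y$ outside $B$, then $\err^{\rm fix}_{d,\tau}(\B)\ge\gamma/8$. The adversaries alter only protected attributes.
\end{lemma}
\begin{proof}
Fix a learner. Draw $s$ uniformly and the clean data from $p_s$. Let $I$ be the set of records whose input is one of the points $(j,s_j)$. The \emph{context} consists of $s$, all inputs and labels, and the attributes outside $I$. Given the context, let $\Phi(v)$ be the learner's success probability when $\one\{a_i=0\}=v_i$ for $i\in I$. We view $\Phi$ as a function on $\{0,1\}^M$. Clean data correspond to $v\sim P_1$.

If instead $v\sim P_0$, the dataset is independent of $s$. By~\eqref{eq:success}, symmetry and Hoeffding's inequality, the learner then succeeds with probability at most $q=\min\{\frac12,e^{-d/32}\}$. The divergence between a coin of bias at least $0.8$ and one of bias at most $q$ is at least
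\begin{equation}\label{eq:kl}
\max\{0.19,\ d/40-\log2\}>d/500 .
\end{equation}

Consider the adversary that moves $v$ to a reachable vector minimizing $\Phi$. Suppose the learner still succeeds with probability at least $0.9$. Draw $t$ uniformly from $[0,1]$. Let $F=\{\Phi\le t\}$, and let $E$ be the set of vectors from which $F$ cannot be reached. These sets are separated for every member of $\B$. Averaging over the context and $t$ gives $\E P_1(E)\ge0.9$ and $\E[1-P_0(F)]\le q$.

Apply Lemma~\ref{lem:mono}, and take $(X,Y,B)$ independent of everything else. If $Y\in E^\uparrow$ and $Y\le X$ outside $B$, then $X\notin F^\downarrow$. So $\PP(X\notin F^\downarrow)\ge0.8$. If $X$ had law $P_0$, this probability would be at most $q$. Data processing and~\eqref{eq:kl} now contradict the bound on $\KL(X\|P_0)$.

For the second claim, the adversary draws $B$ in advance. It extends the clean bits on $I$ to a vector $Y\sim P_1$, draws $X$ given $(B,Y)$, and writes the bits $X_i$ for $i\in I$. The vector $X$ is independent of the context. A success probability of $0.9$ again contradicts~\eqref{eq:kl}.
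\end{proof}

\section{Proof of Theorem~\ref{thm:kappa} and Corollary~\ref{cor}}

\subsection{Exact imitation}
\begin{lemma}\label{lem:mimic}
Let $\lambda^2=\frac{\alpha_1(1-\alpha_0)}{\alpha_0(1-\alpha_1)}$ with $\lambda>0$. Suppose the random set $B$ satisfies $\PP(W\cap B=\emptyset)\le\lambda^{-2|W|}$ for all $W$. Then there is a coupling of $B$ with $X\sim P_0$ and $Y\sim P_1$ in which $Y$ is independent of $B$ and $X=Y$ outside $B$.
\end{lemma}
\begin{proof}
Join a pair $(B,v)$ to a vector $w$ if $v$ and $w$ agree outside $B$. We apply the weighted form of Hall's theorem to this bipartite graph. For $F\subseteq\{0,1\}^M$, let $E_B$ be the set of vectors that agree outside $B$ with no member of $F$. Hall's condition reads
\begin{equation}\label{eq:hall}
\E_BP_1(E_B)+P_0(F)\le1 .
\end{equation}
By Lemma~\ref{lem:mono}, it suffices to prove this for each realization of the sets $E_B^\uparrow$ and $F^\downarrow$. We may therefore assume that for all $v\in E_B$ and $w\in F$ there is an $i\notin B$ with $v_i=1$ and $w_i=0$.

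Let $\chi_j(t)=(t-\alpha_j)/\sqrt{\alpha_j(1-\alpha_j)}$. The products $\prod_{i\in W}\chi_j(v_i)$ form an orthonormal basis of $L^2(P_j)$. Write $\hat E_B(W)$ for the coefficients of $\one_{E_B}$ under $P_1$, and $\hat F(W)$ for those of $\one_F$ under $P_0$. Since $\chi_1(1)\chi_0(0)=-1/\lambda$, the kernel
\[
\prod_{i\notin B}\big(1+\lambda\chi_1(v_i)\chi_0(w_i)\big)
\]
vanishes on $E_B\times F$. Integrating it over that set gives
\[
\sum_{W\cap B=\emptyset}\lambda^{|W|}\hat E_B(W)\hat F(W)=0 .
\]
Put $e_B=P_1(E_B)$, $\bar e=\E e_B$ and $q=P_0(F)$. Isolating $W=\emptyset$ and using Cauchy--Schwarz and Parseval, we get
\[
e_Bq\le\sqrt{e_B(1-e_B)}\,\Big(\sum_{W\ne\emptyset}\one\{W\cap B=\emptyset\}\lambda^{2|W|}\hat F(W)^2\Big)^{1/2}.
\]
By assumption, the sum has expectation at most $q(1-q)$. A second use of Cauchy--Schwarz gives $\bar eq\le\sqrt{\bar e(1-\bar e)q(1-q)}$. Thus $\bar eq\le(1-\bar e)(1-q)$, which is~\eqref{eq:hall}.
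\end{proof}

\subsection{Proof}
\paragraph{Step 1: conceding a few records.}
Let $\mathcal C$ be any structure, let $\eta=\frac12\min\{1,\kappa_d(\mathcal C)\}$, and take a random $B\in\mathcal C$ satisfying~\eqref{eq:spread}. Choose $W_0$ to maximize $e^{\eta|W|/2}\,\PP(W\cap B=\emptyset)$. The maximum is at least $1$, so~\eqref{eq:spread} gives $|W_0|\le2d/\eta$. Condition $B$ on avoiding $W_0$. By maximality, it now satisfies
\[
\PP(W\cap B=\emptyset)\le e^{-\eta|W|/2}\qquad\text{for all }W\subseteq[M]\setminus W_0 .
\]
Set $\varepsilon=\eta/200$, $\alpha_0=\frac12-\varepsilon$ and $\alpha_1=\frac12+\varepsilon$. Then $\lambda^2\le e^{9\varepsilon}\le e^{\eta/2}$. Apply Lemma~\ref{lem:mimic} outside $W_0$. On $W_0$, let $X=Y$ consist of fresh $\Ber(\alpha_1)$ bits. Then $Y\sim P_1$ is independent of $B$, we have $X=Y$ outside $B$, and
\[
\KL(X\|P_0)\le|W_0|\frac{(2\varepsilon)^2}{\alpha_0\alpha_1}\le\frac{34d\varepsilon^2}{\eta}\le\frac d{2000}.
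\]
For these biases, $\pi=\frac12$ and $\gamma/8=\varepsilon/4=\min\{1,\kappa_d(\mathcal C)\}/1600$.

\paragraph{Step 2: fixed-set adversaries.}
Take $\mathcal C=\B$ and apply Lemma~\ref{lem:reduce}.

\paragraph{Step 3: general adversaries.}
Take $\mathcal C=\B^2$ and $d=1$, which suffices because $\err_{d,\tau}$ is nondecreasing in $d$. By Pinsker's inequality, $X$ is within total variation distance $0.02$ of $P_0$. Hence there is a coupling of $Y\sim P_1$ and $X'\sim P_0$ whose disagreement set lies in $\B^2$ with probability at least $0.98$.

Construct samples $S^+$ from $p_{+1}$ and $S^-$ from $p_{-1}$ as follows. They share their inputs, their labels, and their attributes at $\top$ and $\bot$. In $S^+$, set $\one\{a_i=0\}=Y_i$ if $x_i=(1,1)$, and $\one\{a_i=1\}=Y_i$ if $x_i=(1,-1)$. In $S^-$, do the same with $X'$. The laws are correct because $\alpha_0=1-\alpha_1$.

Suppose the samples agree outside $B\cup B'$, with $B,B'\in\B$. Let $S$ equal $S^-$ on $B$ and $S^+$ elsewhere. An adversary can produce $S$ from either sample, after drawing the other from its conditional law. By~\eqref{eq:success}, no classifier succeeds for both signs. The two success probabilities therefore sum to at most $1.04$, and one is below $0.9$. This proves Theorem~\ref{thm:kappa}.

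\paragraph{Step 4: the corollary.}
Theorem~\ref{thm:upper}, its proof and $\kappa_d\le d\kappa_1$ give (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Theorem~\ref{thm:kappa} gives (iv)$\Rightarrow$(i). Statement (ii) implies (v), since the learner can supply uniformly random attributes itself. For (v)$\Rightarrow$(i), use $Y$ and $X'$ from Step 3 as the labels of a single input point. The excess risks of any classifier under the two distributions sum to $2\varepsilon$, and the same argument applies. \qed

\section{Proof of Theorem~\ref{thm:omega}}

\subsection{Tools and notation}
Let $\omega=\omega_{d,\tau}(\B)$ and $\theta=\frac14\min\{1,\omega\}$. Since $\omega\ge1/\sqrt{\tau M}$ and $\tau\ge1/M$, we have $\tau\theta^2\ge1/(16M)$. Set
\begin{gather*}
K=\lceil200\log M\rceil,\qquad L=48\cdot256^k,\qquad T=\lceil4L\log M\rceil+1,\qquad J_0=TK^k,\\
\sigma=M^{-1/k}/J_0,\qquad\beta=16^{-k}\sigma\tau\theta .
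\end{gather*}
For $M\ge M_0$ and $k\le\sqrt{\log M}$ we have $16^{k+1}J_0\le M$, so $\beta\ge M^{-3}$. Consequently
\begin{equation}\label{eq:params}
\sigma\le\tfrac14,\qquad(2\sigma)^k\le\tau\theta^2,\qquad L\beta\le\tau,\qquad K\ge64\log(1/\beta).
\end{equation}

Write $\Poi(v)$ for the law of independent Poisson variables with means $v_i$. Let $\psi(t)=t\log(1+t/\tau)$ for $t\ge0$. This function is increasing and convex, with $\psi(0)=0$, and
\begin{equation}\label{eq:poi}
\KL\big(\Poi(\tau+t)\,\|\,\Poi(\tau)\big)=(\tau+t)\log(1+t/\tau)-t\le\psi(t)\le t^2/\tau .
\end{equation}
For every random variable $Z$, with $I$ denoting mutual information,
\begin{equation}\label{eq:transport}
\sum_i\E\,\psi\big(|\E[\xi_i\mid Z]|\big)\le2\,I(\xi;Z).
\end{equation}
To see this, use $\log\E e^{s\xi_i}\le\tau(\cosh s-1)$. At $s=\log(1+t/\tau)$, the right side equals $t^2/(2(\tau+t))\le\psi(t)/2$. By the variational formula for $\KL$, any law with mean $\pm t$ has divergence at least $\psi(t)/2$ from the law of $\xi_i$. Finally, $\sum_iI(\xi_i;Z)\le I(\xi;Z)$ by independence.

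We use two classical facts about counting processes.
\begin{enumerate}
\item[(F4)] Suppose that, given a bounded random vector of rates, the $N_i$ are independent Poisson processes. In the filtration generated by all of them, the intensity of $N_i$ is the posterior mean of its rate \citep{B81}.
\item[(F5)] Suppose that counting processes $N_i$ have no common jumps and have continuous compensators $\Lambda_i$ tending to infinity. Then $N_i(t)=\Pi_i(\Lambda_i(t))$ for independent unit-rate Poisson processes $\Pi_i$. This is Meyer's time change theorem \citep{BN88}.
\end{enumerate}

Call a deterministic vector $v\in[0,\infty)^M$ \emph{$J$-affordable} if there are random $X,Y\in\mathbb N_0^M$ and $B\in\B^J$ with
\begin{gather*}
Y\sim\Poi(\tau\one+v),\qquad\KL(X\|\Poi(\tau\one))\le4\sigma^2dJ,\\
\PP(Y\le X\text{ outside }B)\ge1-(J-1)Me^{-K/8}.
\end{gather*}
Any smaller nonnegative vector is then $J$-affordable, by thinning $Y$. Thinning $X$ and $Y$ with common coins preserves each inequality $Y_i\le X_i$, and does not increase the divergence of $X$ from the correspondingly thinned Poisson law. By thinning with retention probability $1/T$ and adding independent copies, the average of $T$ vectors that are $J$-affordable is $TJ$-affordable.

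Our goal is to show that a constant vector is affordable. We start from a random vector with constant mean.

\subsection{The dual of the width}
\begin{lemma}\label{lem:dual}
There is a random $B\in\B$, coupled with $\xi$, such that $b(B)=\tau\theta\one-\E[\xi\mid B]$ always satisfies
\[
b(B)\ge0\qquad\text{and}\qquad\sum_{i\notin B}b_i(B)^2\le4d\tau .
\]
\end{lemma}
\begin{proof}
If $[M]\in\B$, take $B=[M]$. Otherwise we proceed in three steps, writing $V(B)=\E[\xi\mid B]$ for the current coupling.

\emph{Duality.} The maximum in~\eqref{eq:omega} can be taken over conditional laws of $B$ given $\xi$. The objective is linear in that law and convex in $u$. By the minimax theorem, some coupling has $\E\theta_B=\omega$, where
\[
\theta_B=\min_{u}\Big[\frac{\langle u,V(B)\rangle}\tau+\sqrt{\frac d\tau}\|u\|_2\Big]=\frac1\tau\max_{\|r\|_2\le\sqrt{d\tau}}\ \min_{i\notin B}\big(V_i(B)+r_i\big).
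\]
Here $u$ ranges over probability vectors vanishing on $B$, and the second equality is again the minimax theorem.

\emph{Equalizing.} Let $\mu$ be the law of $B$ and $\Theta=\E[\theta_B\one\{\theta_B\ge\omega/2\}]\ge\omega/2$. Define the law
\[
\mu'(B)=\mu(B)\,\theta_B\one\{\theta_B\ge\omega/2\}/\Theta .
\]
If $\theta_B\ge\omega/2$, keep $B$ with probability $\omega/(4\Theta)\le\frac12$. The mass kept at $B$ is $c_B\mu'(B)$, where $c_B=\omega/(4\theta_B)\le\frac12$. On the event $\mathcal E$ that $B$ is not kept, redraw it independently so that its overall law becomes $\mu'$. The new conditional mean is
\[
c_BV(B)+(1-c_B)\E[\xi\mid\mathcal E].
\]
As $\PP(\mathcal E)\ge\frac12$, Bessel's inequality gives $\|\E[\xi\mid\mathcal E]\|_2^2\le\tau(1-\PP(\mathcal E))/\PP(\mathcal E)\le\tau$. Since $c_B\theta_B=\omega/4\ge\theta$, there are vectors $r(B)\ge0$ of norm at most $2\sqrt{d\tau}$ such that the new coupling satisfies
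\begin{equation}\label{eq:constraint}
V_i(B)\ge\tau\theta-r_i(B)\qquad\text{for all }i\notin B .
\end{equation}

\emph{Capping.} Fix $\mu'$ and $r$. Among the couplings of $\mu'$ with $\xi$ that satisfy~\eqref{eq:constraint}, choose one minimizing $\E\|V(B)\|_2^2$. It remains to show that $V\le\tau\theta\one$. Suppose that $m=\max_BV_i(B)>\tau\theta$ for some $i$, and let $\mathcal S$ be the set of maximizers.

Draw $(B,\xi)$ and $(B',\xi')$ from the coupling, sharing all coordinates of $\xi$ other than $i$ and conditionally independent given them. If exactly one of $B,B'$ lies in $\mathcal S$ and its vector has the larger $i$-th coordinate, exchange $\xi_i$ and $\xi_i'$. This happens with positive probability, because
\[
\E\big[(\one\{B\in\mathcal S\}-\one\{B'\in\mathcal S\})(\xi_i-\xi_i')\big]=2m\,\PP(B\in\mathcal S)>0 .
\]
By symmetry, the first pair keeps its marginals. Only $V_i$ changes, by an amount $\Delta(B)$ of mean zero. We have $\Delta\le0$ on $\mathcal S$ and $\Delta\ge0$ outside $\mathcal S$, and $\Delta$ is not identically zero. Thus $\E[V_i\Delta]=\E[(V_i-m)\Delta]<0$. Mixing in the new coupling with a small weight preserves~\eqref{eq:constraint} and decreases $\E\|V\|_2^2$, a contradiction.
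\end{proof}

\subsection{One round of smoothing}
\begin{lemma}\label{lem:smooth}
Let $b$ be a random vector in $[0,1]^M$ with countably many values, all of them $J$-affordable. There is a random vector $b'$, coupled with $b$ and with countably many values, such that
\begin{enumerate}
\item[(a)] $0\le b'\le\E[b\mid b']$ and $I(b;b')\le\sum_i\E\psi(b_i)$;
\item[(b)] $\E b_i'\ge\E b_i/16$ whenever $\E b_i\ge\beta$;
\item[(c)] every value of $b'$ is $KJ$-affordable.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $b$, run independent Poisson processes of rates $\tau+b_i$ on $[0,1]$. Let $\mathcal F_t$ be their filtration and $m(t)=\E[b\mid\mathcal F_t]$. The posterior at time $t$ depends only on the counts at that time. Put $t_j=j/K$ and
\[
\Delta_{i,j}=\E\big[m_i(t_{j+1})\log m_i(t_{j+1})\mid\mathcal F_{t_j}\big]-m_i(t_j)\log m_i(t_j)\ \ge0 .
\]
Call $i$ \emph{stable at $j$} if $\Delta_{i,j}\le m_i(t_j)/32$. Choose $j$ uniformly from $\{0,\dots,K-1\}$, independently of everything else, and define
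\[
b_i'=\tfrac18\,m_i(t_j)\,\one\{i\text{ is stable at }j\}.
\]

(a) The vector $b'$ is a function of $j$ and the counts at $t_j$, and $b'\le m(t_j)$. Conditioning on $b'$ gives the first claim. The counts at time $1$ are sufficient for $b$, so $I(b;b')\le\E\KL(\Poi(\tau\one+b)\|\Poi(\tau\one))$. Now use~\eqref{eq:poi}.

(b) Let $\beta_i=\E b_i\ge\beta$. Telescoping and $m_i\le1$ give
\[
\sum_{j=0}^{K-1}\E\big[m_i(t_j)\one\{i\text{ is not stable at }j\}\big]\le32\sum_j\E\Delta_{i,j}\le32\beta_i\log\frac1{\beta_i}\le\frac{K\beta_i}2 .
\]
Since $\E m_i(t_j)=\beta_i$, the claim follows.

(c) Fix $j$ and the counts at $t_j$. This fixes $b'$, the posterior $\nu$ of $b$, and its mean $m$. A \emph{run} consists of drawing a vector from $\nu$ and observing the corresponding Poisson processes for time $1/K$. Perform $K$ independent runs and concatenate them into a counting process $N$ on $[0,1]$.

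Each drawn vector is $J$-affordable. By thinning, we can couple run $l$ with a set $B^{(l)}\in\B^J$ and a vector $X^{(l)}$ that dominates its counts outside $B^{(l)}$, except with probability $(J-1)Me^{-K/8}$. We do so independently across runs. Convexity of $\KL$ gives $\KL(X^{(l)}\|\Poi(\tau\one/K))\le4\sigma^2dJ$. Hence $X=\sum_lX^{(l)}$ satisfies
\[
\KL(X\|\Poi(\tau\one))\le4\sigma^2dKJ,
\]
and $N(1)\le X$ outside $\bigcup_lB^{(l)}$, except with probability $K(J-1)Me^{-K/8}$.

The coordinates of $N(1)$ are dependent, and we now extract independent Poisson variables from them. By (F4), the compensator of $N_i$ at time $1$ is
\[
\Lambda_i(1)=\tau+\frac1K\sum_{l=1}^K\bar m_i^{(l)},
\]
where $\bar m_i^{(l)}$ is the time average of the posterior mean during run $l$. These averages are nonnegative and i.i.d.\ over $l$.

Let $i$ be stable, with $m_i>0$. By Pinsker's inequality, the posterior mean at the end of a run differs from $m_i$ by at most $\sqrt{2m_i\Delta_{i,j}}\le m_i/4$ in expected absolute value. The posterior mean is a martingale, so the same holds at earlier times, and thus for $\bar m^{(l)}_i$. Therefore $\PP(\bar m_i^{(l)}\ge m_i/2)\ge\frac12$. By Hoeffding's inequality, at least $K/4$ runs have this property, except with probability $e^{-K/8}$. In that case $\Lambda_i(1)\ge\tau+b_i'$. For all other $i$, this inequality holds because $b_i'=0$.

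Continue $N$ after time $1$ by independent Poisson processes, apply (F5), and set $Y_i=\Pi_i(\tau+b_i')$. Then $Y\sim\Poi(\tau\one+b')$, and $Y\le N(1)$ except with probability $Me^{-K/8}$. Since $K(J-1)+1\le KJ-1$, this proves (c).
\end{proof}

\subsection{Proof}
\paragraph{Step 1: repeated smoothing.}
Fix a nonempty $U\subseteq[M]$. With $B$ from Lemma~\ref{lem:dual}, let $b^{(0)}$ equal $\sigma b(B)$ on $U$ and $0$ elsewhere. Its values lie in $[0,1]^M$. They are $1$-affordable: let $X=Y$ outside $B$, give $X$ independent $\Poi(\tau)$ coordinates on $B$, and use~\eqref{eq:poi}.

Apply Lemma~\ref{lem:smooth} $k$ times to obtain a Markov chain $\xi\to B\to b^{(0)}\to\dots\to b^{(k)}$. All the vectors $b^{(l)}$ vanish outside $U$. Every value of $b^{(k)}$ is $K^k$-affordable. Since $\E b_i^{(0)}=\sigma\tau\theta$, we have $\E b_i^{(k)}\ge\beta$ for $i\in U$. Part (a), the Markov property and induction give
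\begin{equation}\label{eq:dominate}
b_i^{(l)}\le\E\big[b_i^{(0)}\mid b^{(l)}\big]=\sigma\big(\tau\theta-\E[\xi_i\mid b^{(l)}]\big)\qquad(i\in U).
\end{equation}

\paragraph{Step 2: the information contracts.}
Let $\Psi_l=\sum_{i\in U}\E\psi(b^{(l)}_i)$. Since $\E\xi_i=0$ and $\E\xi_i^2=\tau$, we have $\Psi_0\le\sigma^2(\tau\theta^2+1)|U|\le2\sigma^2|U|$. For $t\ge0$, convexity gives
\[
\psi(\sigma\tau\theta+\sigma t)\le\tfrac12\psi(2\sigma\tau\theta)+\tfrac12\psi(2\sigma t)\le2\sigma^2\tau\theta^2+\sigma\psi(t).
\]
Combine this with \eqref{eq:dominate}, \eqref{eq:transport} and the bound $I(\xi;b^{(l+1)})\le I(b^{(l)};b^{(l+1)})\le\Psi_l$. We obtain
\[
\Psi_{l+1}\le2\sigma^2\tau\theta^2|U|+2\sigma\Psi_l .
\]
By~\eqref{eq:params},
\[
\Psi_k\le4\sigma^2\tau\theta^2|U|+(2\sigma)^k\Psi_0\le6\sigma^2\tau\theta^2|U|=\frac{L\beta^2|U|}{8\tau}.
\]

\paragraph{Step 3: a constant vector is affordable.}
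For $t>L\beta$ we have $\psi(t)\ge tL\beta/(2\tau)$, because $L\beta\le\tau$. Entries above $L\beta$ therefore contribute at most $\beta|U|/4$ to $\sum_i\E b_i^{(k)}\ge\beta|U|$. Entries below $\beta/2$ contribute at most $\beta|U|/2$. So the expected number of entries in $[\beta/2,L\beta]$ is at least $|U|/(4L)$. Choosing a suitable value of $b^{(k)}$, we find $U'\subseteq U$ with $|U'|\ge|U|/(4L)$ such that $\frac\beta2\one_{U'}$ is $K^k$-affordable.

Start from $U=[M]$ and repeatedly remove $U'$. Since $(1-\frac1{4L})^TM<1$, at most $T$ repetitions exhaust $[M]$. Average the resulting vectors, padding the list with zero vectors to length $T$. This shows that $v\one$ is $J_0$-affordable for $v=\beta/(2T)$.

\paragraph{Step 4: back to learning.}
Let $X,Y,B$ witness this. Add one independent $\Poi(\tau\one)$ vector to both $X$ and $Y$, and replace each count by the indicator that it is positive. Put
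\[
\alpha_0=1-e^{-2\tau},\qquad\alpha_1=1-e^{-2\tau-v}.
\]
Now $Y\sim P_1$ and $\KL(X\|P_0)\le4\sigma^2dJ_0\le d/500$. Moreover, $Y\le X$ outside $B\in\B^{J_0}$, except with probability $J_0Me^{-K/8}\le0.1$.

Since $v\le\tau\le\frac14$, we have $\tau\le\pi\le3\tau\le1-\tau$ and $\alpha_1-\alpha_0\ge v/3$. Hence $\gamma\ge v/(36\tau)$. Lemma~\ref{lem:reduce} and $2\cdot16^kT\le J_0$ give
\[
\err_{d,\tau}(\B^{J_0})\ge\frac v{288\tau}\ge\frac{\theta}{288J_0^2M^{1/k}}=\frac{\min\{1,\omega\}}{1152J_0^2M^{1/k}} .
\]
The theorem follows with $J=40J_0\le(C\log M)^{k+1}$. \qed

\end{document}
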